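# How many function values does a functional bandit need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the functional multi-armed bandit problem, in which $T$ first-order queries are divided among $K$ convex functions. The F-LCB algorithm of Dorn, Katrutsa, Latypov and Soboleva has regret $O(K)$ on smooth functions, but it reads an objective value in every round. We determine how far this requirement can be relaxed. Suppose that gradients are exact, the initial values are known, and only $mK$ further values may be requested. For smooth convex functions, the minimax regret of deterministic algorithms is
$$\Theta\Big(K\,(T/K)^{\frac{3}{2(4^{m+1}-1)}}\Big),$$
with constants independent of $K$, $T$ and $m$. For randomized algorithms the exponent is $\frac{8}{5(5^{m+1}-1)}$, and our bounds match up to the fifth root of a logarithm. With gradients alone the randomized rate is exactly $\Theta(K^{3/5}T^{2/5})$. Regret $O(K)$ takes about $\log_4\log(T/K)$ values per arm without randomization and about $\log_5\log(T/K)$ with it. We also treat the other three function classes covered by F-LCB.

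## 1. Introduction

The functional multi-armed bandit (FMAB) problem [1] is defined as follows. There are $K$ unknown convex functions $f_i:\mathcal X_i\to\mathbb R$ with minima $f_i^*$. In round $t$ an agent plays an arm $i_t$ and a point $x_t\in\mathcal X_{i_t}$, and receives oracle feedback. Its regret is
$$R_O(T)=\sum_{t=1}^T\big[f_{i_t}(x_t)-f^*\big],\qquad f^*=\min_i f_i^* .$$
The definition allows the feedback to be a gradient only. However, F-LCB also needs $f_{i_t}(x_t)$ in every round, which its authors list as a limitation.

For a single smooth function, gradients are enough for bounded regret. With two functions, the agent must also compare their minima. It can do so by requesting values, or by integrating gradients along a path from a point whose value is known. The second option is costly, because every quadrature node is a played point and incurs regret. We find the optimal trade-off between the two.

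Our contributions are the following:

- We prove regret lower bounds for every budget of values. They cover randomized algorithms that divide the budget among the arms adaptively.
- We show that with gradients alone the regret is polynomial in $T$, even for two smooth, strongly convex functions in the plane.
- We construct the Q-LCB algorithm, whose regret matches the lower bounds up to constant or logarithmic factors.
- We find how many values per arm preserve the rates of F-LCB. The answer is zero for Lipschitz functions, of order $\log\log(T/K)$ for smooth functions, and about $\log^*(T/K)$ for smooth strongly convex functions. For strongly convex Lipschitz functions, polylogarithmic regret per arm takes order $\log\log(T/K)$ values.

**Related works.** The closest work is [1]. Its lower bounds come from the difficulty of minimizing each function, and for smooth classes they do not grow with $T$. Latypov et al. [2] limit the number of experts trained per round and prove nearly matching bounds, but they observe the loss of every trained expert. We know of no earlier bound for FMAB with a limited number of values.

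Doubly exponential schedules and $\log\log T$ thresholds are familiar from batched bandits [3, 4], and our pigeonhole argument over time windows follows [4]. In our problem the agent is fully adaptive and keeps learning about the minima between value requests. The lower bound has to control that learning.

Integrating gradients in order to compare models is the idea of thermodynamic integration [5]. For monotone integrands, the optimal error with $q$ nodes is of order $q^{-1}$ for deterministic rules [6] and $q^{-3/2}$ for adaptive randomized rules [7]. Lemma 1 is a version of these upper bounds, and our random signs go back to Bakhvalov [8].

The hard instances use the classical worst-case functions [9, 10], made robust to randomization as in [11]. Our smooth base method is a variant of recursive, or accumulative, regularization [12, 13]. The confidence levels follow MOSS [14].

## 2. Problem statement

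### 2.1 FMAB with a value budget

Let $K\ge2$, $T\ge K$ and $m\ge0$ be integers, and put $n=T/K$. The agent knows these numbers and the function class. For each arm it also knows the compact convex set $\mathcal X_i$, a starting point $x_0^i\in\mathcal X_i$, and the value $f_i(x_0^i)$.

In round $t$ the agent observes an exact subgradient $f'_{i_t}(x_t)$. At the end of any round it may request exact values $f_i(x)$ for pairs $(i,x)$ that it has already played. At most $mK$ values may be requested in total.

Oracles are always exact. The words *deterministic* and *randomized* refer to the algorithm.

### 2.2 Notation for function classes

We use the four classes of [1], with Euclidean norms and arbitrary dimension. We rescale the constants to one and give the unit of regret in brackets.

- $\mathcal F_{\rm Lip}$: convex, $\|f'\|\le1$, diameter at most 1 (unit $MR$).
- $\mathcal F_{\rm sm}$: convex, 1-Lipschitz gradient, diameter at most 1 (unit $LR^2$).
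- $\mathcal F_{\rm sc}$: 1-strongly convex, $\|f'\|\le1$ (unit $M^2/\mu$). The diameter is then at most 2.
- $\mathcal F_\kappa$: the $\frac1\kappa$-strongly convex members of $\mathcal F_{\rm sm}$, for a fixed $\kappa\ge7$.

In every class we require $f_i(x_0^i)-f_i^*\le1$.

Set $r=2$ for $\mathcal F_{\rm sm}$ and $r=1$ for $\mathcal F_{\rm sc}$. Set $p=2$ for deterministic algorithms and $p=5/2$ for randomized ones. Define $\gamma$ by
$$\frac1\gamma=p\sum_{j=0}^m(rp)^j,\qquad\text{so that}\qquad p(rp)^m\le\frac1\gamma\le2p(rp)^m. \tag{1}$$
Let $\ell=\lfloor\log_2n\rfloor+1$, and let $\log^*$ denote the iterated logarithm. Constants $c,C$ are absolute unless stated otherwise. Upper bounds for $\mathcal F_\kappa$ may depend on $\kappa$.

## 3. Lower bounds

**Theorem 1 (Minimax lower bound).** Let $\mathcal F$ be $\mathcal F_{\rm sm}$ or $\mathcal F_{\rm sc}$. For all $K,T,m$ and every algorithm that requests at most $mK$ values, there are $f_1,\dots,f_K\in\mathcal F$ such that
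$$\mathbb E R_O(T)\ge cKn^{\gamma}.$$

**Theorem 2 (Smooth strongly convex functions).** Consider the class $\mathcal F_\kappa$.

(a) If $m=0$, every algorithm has $\mathbb ER_O(T)\ge cKn^{1/p}$ on some instance of dimension at most two.

(b) If an algorithm has $\mathbb ER_O(T)\le AK$ on all instances, then $m\ge\log^*n-C_A$, where $C_A$ depends only on $A$.

*Proof idea.* Suppose that the regret per arm is at most $A$. We place a ramp at height $h$ above the minimum, and let many hidden signs perturb its slope. Their sum shifts the minimum value, while a gradient reveals at most one sign.

The agent can afford about $A/h$ plays on the ramp. This leaves an uncertainty of order $h(h/A)^{p-1}$ about the minimum, which costs more than $A$ after about $(A/h)^p$ rounds per arm. By then the agent needs a value from the ramp or beyond it.

We hide the ramp behind a chain that takes $N$ plays to traverse. This allows $h\approx N^{-r}$ and makes earlier values useless. Hence a new value is needed between times $N$ and $(AN^r)^p$. With $m+1$ ramps at successive scales, the budget runs out. The complete proofs are in Appendix B.

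## 4. Q-LCB algorithm

The algorithm keeps the selection rule of F-LCB and replaces most value requests by quadrature. We first state what it needs from a base method. The *gap* of a point $x$ is $f(x)-\min f$. For a segment $[x,y]$, put
$$V(x,y)=\langle f'(y)-f'(x),y-x\rangle .$$

**Definition 1.** Let $g_0\ge\dots\ge g_\ell>0$, and let $J\ge1$ be an integer. A deterministic method that uses only gradients is *$(g,J)$-bounded* if it produces feasible points $y_0=x_0,y_1,\dots,y_\ell$ such that:

(a) the gap of $y_k$ is at most $g_k$;

(b) for $k\ge1$, computing $y_k$ takes at most $12\cdot2^k$ further queries, whose gaps sum to at most $12\cdot2^kg_k$;

(c) for $a<k$, the segment $[y_a,y_k]$ can be cut, without queries, into at most $J$ pieces with $V\le2g_a$.

**Lemma 1.** Let $x,y$ have gaps at most $g$, and let $[x,y]$ be cut into at most $J$ pieces with $V\le2g$. Let $w>0$ and $\Lambda\ge1$. Then $f(y)-f(x)$ can be estimated from gradients on $[x,y]$, with error $\xi$, by either of two rules:

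- (D) a deterministic rule with at most $3J^2g/w$ queries and $|\xi|\le w$;
- (R) a randomized rule with at most $12J^2(\Lambda g^2/w^2)^{1/3}$ queries and $\mathbb E(|\xi|-w)_+\le we^{-\Lambda}$.

*Proof.* If $g\le w$, return $0$ without queries. Assume $g>w$. On a piece $[u,v]$, the increment of $f$ is $\int_0^1\varphi$, where $\varphi(s)=\langle f'(u+s(v-u)),v-u\rangle$. This function is nondecreasing and rises by at most $2g$.

A Riemann sum with $q=\lceil2Jg/w\rceil$ equal cells has error at most $2g/q$ on each piece. This gives (D).

For (R), take $q=\lceil(4J\Lambda g^2/w^2)^{1/3}\rceil$ and query $\varphi$ at $0,1/q,\dots,1$. If $\varphi$ rises by $v_c$ on cell $c$, estimate its mean there from $k_c=1+\lfloor qv_c/(2g)\rfloor$ independent uniform samples.

There are at most $2q$ samples, and at most $4q$ queries, per piece. The estimate is unbiased, and the contribution of each sample has range at most $v_c/(qk_c)\le2g/q^2$. Hoeffding's inequality gives
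$$\mathbb P(|\xi|>z)\le2\exp\Big(-\frac{z^2q^3}{4Jg^2}\Big)\le2e^{-\Lambda z^2/w^2}.$$
Integrating over $z\ge w$ proves (R). ∎

The parameters of Q-LCB are a number $A\ge\max_{k\le\ell}2^kg_k$ and a set $S\subseteq\{1,\dots,\ell\}$ with $|S|\le m$. For $k>\ell$, set $y_k=y_\ell$ and $g_k=g_\ell$. Define
$$w_k=A2^{-\min(k,\ell)},\qquad\Lambda_k=1+|k-\ell|,\qquad a(k)=\max\{a\in S\cup\{0\}:a<k\},$$
$$Q_k^{\rm D}=\frac{g_{a(k)}^2}{w_k},\qquad Q_k^{\rm R}=\Big(\frac{\Lambda_k\,g_{a(k)}^5}{w_k^2}\Big)^{1/3}.$$
The deterministic version always uses rule (D), and we write $Q_k=Q_k^{\rm D}$. The randomized version uses the rule that attains $Q_k=\min(Q_k^{\rm D},Q_k^{\rm R})$.

> **Algorithm 1 (Q-LCB).** Set $LCB_i=f_i(x_0^i)-w_0-g_0$ for all $i$. Repeat the following steps, stopping as soon as $T$ rounds have been played.
>
> 1. Choose an arm $i$ with the smallest $LCB_i$. Let $k\ge1$ be the number of its next phase.
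> 2. Run its base method to compute $y_k$.
> 3. Estimate $f_i(y_k)-f_i(y_{a(k)})$ by Lemma 1 with parameters $g_{a(k)},w_k,\Lambda_k$. Add the known value $f_i(y_{a(k)})$ to obtain $\hat f$.
> 4. Play $y_k$ until the phase has lasted $25J^22^k$ rounds. If $k\in S$, request $f_i(y_k)$.
> 5. Set $LCB_i=\hat f-w_k-g_k$.

Step 3 takes at most $12J^2g_0/w_k\le12J^22^k$ rounds, so step 4 plays $y_k$ at least once. Each arm requests at most $m$ values.

Table 1 summarizes the resulting rates. The base methods are given in Appendix A.

**Table 1.** Regret with $mK$ values, where $n=T/K$. Exponents are listed for $m=0,1,2,\dots$, and $\tilde\Theta$ hides a fixed power of $\ell$.

| Class | F-LCB [1], $T$ values | Deterministic | Randomized |
|---|---|---|---|
| $\mathcal F_{\rm Lip}$ | $O(K\sqrt n)$ | $O(K\sqrt n)$ with $m=0$ | the same |
| $\mathcal F_{\rm sm}$ | $O(K)$ | $\Theta(Kn^\gamma)$, $\gamma=\frac12,\frac1{10},\frac1{42},\dots$ | $\tilde\Theta(Kn^\gamma)$, $\gamma=\frac25,\frac1{15},\frac2{155},\dots$ |
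| $\mathcal F_{\rm sc}$ | $O(K\log T)$ | $\tilde\Theta(Kn^\gamma)$, $\gamma=\frac12,\frac16,\frac1{14},\dots$ | $\tilde\Theta(Kn^\gamma)$, $\gamma=\frac25,\frac4{35},\frac8{195},\dots$ |
| $\mathcal F_\kappa$ | $O(K)$ | $O(K)$ takes $m=\log^*n\pm O(1)$ | the same |

**Lemma 2.** With $(g,J)$-bounded base methods, both versions of Q-LCB satisfy
$$\mathbb ER_O(T)\le CJ^2K\Big(A+\sum_{k=1}^\ell(2^kg_k+Q_k)\Big).$$
Property (c) is needed only for $a\in S\cup\{0\}$.

*Proof.* Let $T_i$ be the number of plays of arm $i$, and let $\Delta_i=f_i^*-f^*$. The regret equals $\sum_iT_i\Delta_i$ plus the sum of the gaps of all played points.

The phases of an arm do not depend on the other arms. So the error $\xi_{i,k}$ of phase $k$ is defined whether or not that phase is reached, with $\xi_{i,0}=0$. Put $\zeta_{i,k}=(|\xi_{i,k}|-w_k)_+$ and $Z=\sum_k\zeta_{i^*,k}$, where $i^*$ is an optimal arm.

We have $w_k\le2^{|k-\ell|}w_\ell$ and $2^kw_k\le2^{|k-\ell|}A$. Since $2<e$, Lemma 1 gives
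$$\mathbb EZ\le Cw_\ell,\qquad\mathbb E\sum_k2^k\zeta_{i,k}\le CA. \tag{2}$$

The index of $i^*$ never exceeds $f^*+Z$. Suppose that $k+1$ is the last phase started by arm $i$. Since $g_k\le w_k$, its index at that moment was at least $f_i^*-3w_k-\zeta_{i,k}$. Hence $\Delta_i\le3w_k+\zeta_{i,k}+Z$. Also $T_i\le100J^22^k$. Therefore
$$T_i\Delta_i\le100J^2\Big(3A+\sum_{k'}2^{k'}\zeta_{i,k'}\Big)+T_i(3w_\ell+Z).$$
Summing over $i$ and using (2) and $Tw_\ell\le KA$ gives $\mathbb E\sum_iT_i\Delta_i\le CJ^2KA$.

By convexity, the points played in step 3 have gaps at most $g_{a(k)}$. So the gaps in phase $k$ sum to at most $CJ^2(2^kg_k+Q_k)$. This accounts for the phases $k\le\ell$.

For $k>\ell$ we have $2^kg_k+Q_k\le2^{k-\ell}(2^\ell g_\ell+Q_\ell)$. Each such phase follows a completed phase $k-1$ of the same arm, which has length at least $2^k$. Hence the factors $2^{k-\ell}$, summed over all started phases $k>\ell$ of all arms, total at most $T/2^\ell\le K$. ∎

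### 4.1 Deterministic case

**Theorem 3.** Let the base methods be $(g,J)$-bounded with $g_k=b2^{-rk}$, and let $p=2$. For suitable $A$ and $S$, deterministic Q-LCB satisfies
$$R_O(T)\le CJ^2K\Big(bn^\gamma+\sum_{k=1}^\ell2^kg_k\Big).$$

*Proof.* Put $\alpha=2+\gamma\ell$ and $A=b2^\alpha\le8bn^\gamma$. Define
$$k_0=0,\qquad k_{j+1}=\lceil p(\alpha+rk_j-j)\rceil,\qquad S=\{k_1,\dots,k_m\}\cap[1,\ell].$$
By induction, $k_j\ge2j$ and $k_{j+1}\ge k_j+4$. Using $rp\ge2$, the identity $\sum_jj2^{-j}=2$, and (1), we get
$$k_{m+1}\ge p\sum_{j=0}^m(rp)^{m-j}(\alpha-j)\ge\frac{\alpha-2}\gamma=\ell .$$
Thus every $1\le k\le\ell$ lies in some $(k_j,k_{j+1}]$ with $j\le m$, and then $a(k)=k_j$. Substitution gives
$$Q_k\le A\,2^{(k-p(\alpha+rk_j))/(p-1)}\le A\,2^{-j}\,2^{(k-k_{j+1}+1)/(p-1)}. \tag{3}$$
Hence $\sum_{k\le\ell}Q_k\le CA$, and Lemma 2 applies. ∎

### 4.2 Randomized case

**Theorem 4.** For the same base methods and $p=5/2$, randomized Q-LCB with suitable $A$ and $S$ satisfies
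$$\mathbb ER_O(T)\le CJ^2K\Big(bn^\gamma\ell^{1/5}+\sum_{k=1}^\ell2^kg_k\Big).$$
For $m=0$ the factor $\ell^{1/5}$ can be omitted.

*Proof.* Use the schedule above with $p=5/2$, and take $A=b2^\alpha\ell^{1/5}$. For $1\le k\le\ell$ we have $\Lambda_k\le\ell$, so
$$Q_k^{\rm R}\le A\,2^{\frac23(k-\frac52(\alpha+rk_j))}.$$
This is the first inequality in (3), and the rest of the proof is unchanged.

For $m=0$, take $A=b2^{2\ell/5}$. Then $Q^{\rm R}_k=A\Lambda_k^{1/3}2^{-2(\ell-k)/3}$ for $k\le\ell$, and these terms sum to $O(A)$. ∎

**Corollary 1 (Minimax regret).** On $\mathcal F_{\rm sm}$, the deterministic minimax regret is $\Theta(Kn^\gamma)$. The randomized minimax regret lies between $cKn^\gamma$ and $CKn^\gamma\ell^{1/5}$, and for $m=0$ it is $\Theta(K^{3/5}T^{2/5})$. On $\mathcal F_{\rm sc}$, both minimax regrets lie between $cKn^\gamma$ and $CKn^\gamma\ell^4$. In each case $\gamma$ is given by (1) with the corresponding $r$ and $p$.

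**Corollary 2 (Number of values).** As $n\to\infty$, uniformly in $K$, the following hold.

(a) On $\mathcal F_{\rm sm}$, deterministic regret $O(K)$ requires $m\ge\log_4\log n-O(1)$, and $m\ge\log_4\log n$ suffices.

(b) On $\mathcal F_{\rm sm}$, randomized regret $O(K)$ requires $m\ge\log_5\log n-O(1)$, and $m=\log_5\log n+O(\log\log\log n)$ suffices.

(c) On $\mathcal F_{\rm sc}$, a budget $m=(1+o(1))\log_p\log n$ is necessary and sufficient for regret $K(\log n)^{O(1)}$.

(d) On $\mathcal F_\kappa$, regret $O(K)$ requires $m\ge\log^*n-O(1)$, and $m=\log^*n+O(1)$ suffices deterministically.

(e) On $\mathcal F_{\rm Lip}$, $m=0$ suffices for deterministic regret $O(\sqrt{KT})$.

Both corollaries are proved in Appendix A.

## 5. Conclusion and limitations

Nearly all of the $T$ values read by F-LCB can be dropped. On smooth convex functions, order $K\log\log(T/K)$ of them are necessary and sufficient for regret $O(K)$. With any fixed number of values per arm the regret is polynomial in $T$, and we have found its exponent. Randomization lowers that exponent even though the oracles are exact.

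**Limitations.** For $m\ge1$, our randomized bounds on $\mathcal F_{\rm sm}$ differ by a factor $\ell^{1/5}$. On $\mathcal F_{\rm sc}$ the bounds differ by up to $\ell^4$. On $\mathcal F_\kappa$ we determine the case $m=0$ and the threshold for bounded regret, but not the rates in between. For $m\ge1$ the dimension of the hard instances grows with $T/K$. We do not treat noisy gradients.

## Appendix A. Regret rates for particular function classes

All lower bounds in Corollaries 1 and 2 follow directly from Theorems 1 and 2 and from (1). We prove the upper bounds.

For smooth $f$, let $G(x)=\max_{u\in\mathcal X}\langle\nabla f(x),x-u\rangle$. The gap of $x$ is at most $G(x)$, and $V(x,y)\le G(x)+G(y)$. So the bounds $G(y_k)\le g_k$ imply properties (a) and (c) of Definition 1 with $J=1$. Smoothness gives $G(x_0)\le f(x_0)-\min f+\frac12\le\frac32$.

### A.1 Smooth convex functions

**Lemma 3.** There is a $(g,1)$-bounded method for $\mathcal F_{\rm sm}$ with $g_k=48000\cdot4^{-k}$.

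The method combines [12, 13] with the accelerated iteration of [15]. We give a full proof because we need to control every query.

*Proof.* Let $c_0=y_{k-1}$ have gap $\varepsilon$. For stages $s=0,\dots,k$, put
$$\theta=2^{s-k},\qquad\psi_s(x)=\tfrac12\sum_{v\le s}4^{v-k}\|x-c_v\|^2,\qquad F_s=f+\psi_s .$$
Starting from $x_0=z_0=c_s$, run $6/\theta$ steps of
$$\bar x_t=(1-\theta)x_t+\theta z_t,$$
$$z_{t+1}=\arg\min_{z\in\mathcal X}\Big\{\langle\nabla f(\bar x_t),z\rangle+\psi_s(z)+\tfrac\theta2\|z-z_t\|^2\Big\},$$
$$x_{t+1}=(1-\theta)x_t+\theta z_{t+1}.$$
Let $c_{s+1}$ be the last iterate $x_t$, and set $y_k=c_{k+1}$. All stages together take at most $12\cdot2^k$ queries.

*One stage.* Let $u$ minimize $F_s$, and put $e_s=F_s(c_s)-F_s(u)$. Let $l_t\le f$ be the linearization of $f$ at $\bar x_t$. We have $x_{t+1}-\bar x_t=\theta(z_{t+1}-z_t)$, and $\psi_s$ is $\theta^2$-strongly convex. Hence
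$$\begin{aligned}F_s(x_{t+1})&\le(1-\theta)F_s(x_t)+\theta\big[l_t(z_{t+1})+\psi_s(z_{t+1})+\tfrac\theta2\|z_{t+1}-z_t\|^2\big]\\&\le(1-\theta)F_s(x_t)+\theta\big[F_s(u)+\tfrac\theta2\|u-z_t\|^2-\tfrac{\theta+\theta^2}2\|u-z_{t+1}\|^2\big].\end{aligned}$$
Therefore
$$\Phi_t=F_s(x_t)-F_s(u)+\tfrac{\theta^2(1+\theta)}2\|z_t-u\|^2$$
satisfies $\Phi_{t+1}\le\Phi_t/(1+\theta)$. Strong convexity gives $\Phi_0\le3e_s$, so $\Phi\le e_s/16$ at the end of the stage.

Since $F_{s+1}\ge F_s$ with equality at $c_{s+1}$, induction gives $e_s\le16^{-s}\varepsilon$ and $F_s(c_s)\le f(c_0)$. Measuring distances through $u$, we also obtain
$$\|x_t-x_{t-1}\|^2=\theta^2\|z_t-x_{t-1}\|^2\le24e_s,\qquad\|c_{s+1}-c_s\|\le\frac{5\sqrt{2e_s}}{4\theta}\le2\sqrt\varepsilon\,2^k8^{-s}. \tag{4}$$

*The queries.* We have $f(x_t)\le F_s(u)+3e_s\le f(c_0)+2\varepsilon$, so $x_t$ has gap at most $3\varepsilon$. The first query of a stage is $\bar x_0=x_0$. For $t\ge1$, we have $\bar x_t=x_t+(1-\theta)d$ with $d=x_t-x_{t-1}$. Smoothness gives
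$$\langle\nabla f(x_t),d\rangle\le f(x_t)-f(x_{t-1})+\tfrac12\|d\|^2\le3\varepsilon+\tfrac12\|d\|^2 .$$
Using smoothness once more, the gap of $\bar x_t$ is at most $6\varepsilon+\|d\|^2\le30\varepsilon$.

*The output.* The last stage has $\theta=1$. Let $d$ be its last step. The optimality condition for that step, together with (4), gives
$$G(y_k)\le2\|d\|+\|\nabla\psi_k(y_k)\|\le10\sqrt\varepsilon\,4^{-k}+\sum_{v\le k}4^{v-k}\cdot\tfrac{16}7\sqrt\varepsilon\,2^k8^{-v}\le10\sqrt\varepsilon\,2^{-k}.$$
Since $\varepsilon\le G(y_{k-1})$, induction gives $G(y_k)\le400\cdot4^{-k}$ and $30\varepsilon\le g_k$. ∎

Theorems 3 and 4 now give Corollary 1 for $\mathcal F_{\rm sm}$, and (1) gives Corollary 2(a).

For Corollary 2(b), take $A=4b$ with $b=48000$, and put $\beta=\lceil\frac12\log_2\ell\rceil$. For $k\le\ell$ and $a=a(k)$,
$$Q_k\le A\min\big\{2^{k-4a-4},\,2^{\frac23(k-5a-5+\beta)}\big\}.$$
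Build $S$ as before from the schedule
$$k_0=0,\qquad k_{j+1}=\max\{4k_j+4,\,5k_j+5-\beta\}-j .$$
Then $Q_k\le A2^{\frac23(k-k_{j+1}-j)}$ on $(k_j,k_{j+1}]$, so the regret is $O(K)$ whenever $k_{m+1}\ge\ell$.

Since $k_{j+1}\ge3k_j+4$, the integer $u_j=k_j-\beta-j$ is positive after $O(\log\beta)$ steps. From then on $u_{j+1}\ge5u_j$. Thus $m=\log_5\ell+O(\log\beta)$ suffices.

### A.2 Strongly convex Lipschitz functions

In phase $k$, run $2^k$ projected subgradient steps with step sizes $1/t$, and let $y_k$ be the average of the queried points. Their gaps sum to at most $\frac12(1+\ln2^k)\le\ell$ [16, Theorem 1]. So (a) and (b) hold with $g_k=\ell2^{-k}$.

For (c), define $\varphi$ on $[y_a,y_k]$ as in Lemma 1. Then $|\varphi|\le2$, and convexity gives $-g_a/s\le\varphi(s)\le g_a/(1-s)$. Cut $[0,1]$ at $2^{-v}$ and $1-2^{-v}$ for $v=1,\dots,\ell+1$.

A piece $[s,2s]$ in the left half has $V\le s(2g_a+g_a/s)\le2g_a$. The end piece has $V\le4\cdot2^{-\ell-1}\le2g_a$. The right half is symmetric, so $J=2\ell+2$.

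Theorems 3 and 4 with $b=\ell$ give regret $O(Kn^\gamma\ell^4)$. This proves Corollary 1 for $\mathcal F_{\rm sc}$ and Corollary 2(c).

### A.3 Smooth strongly convex functions

Projected gradient descent with unit step satisfies $\|x_t-x^*\|^2\le e^{-t/\kappa}$ [17, Theorem 3.10]. The optimality condition for a step then gives
$$G(x_{t+1})\le2\|x_{t+1}-x_t\|\le4e^{-t/(2\kappa)}.$$
With $y_k=x_{2^k}$ for $k\ge1$, the method is $(g,1)$-bounded with $g_k=5e^{-2^k/(4\kappa)}$.

Take $A=25\kappa$. Choose $k_1$, depending only on $\kappa$, such that $\lfloor2^k/(4\kappa)\rfloor\ge(3/2)^k$ for all $k\ge k_1$. Set $k_{j+1}=\lfloor2^{k_j}/(4\kappa)\rfloor$, and build $S$ as before.

For $j\ge1$ and $k\in(k_j,k_{j+1}]$, we have $Q_k\le2^ke^{-2k_{j+1}}$, so $\sum_kQ_k=O(1)$. The sequence $k_j$ grows as a tower, so $k_{m+1}\ge\ell$ for some $m=\log^*n+O(1)$. Lemma 2 gives Corollary 2(d).

### A.4 Lipschitz convex functions

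In phase $k$, run $2^k$ projected subgradient steps of size $2^{-k/2}$, and let $y_k$ be the average of the queried points. Their gaps sum to at most $2^{k/2}$ [17, proof of Theorem 3.2], so we may take $g_k=2^{-k/2}$. Also $V(y_0,y_k)\le2=2g_0$.

With $S=\varnothing$ and $A=2^{\ell/2}$, we have $Q_k=2^k/A$ for $k\le\ell$. Lemma 2 gives Corollary 2(e).

## Appendix B. Proofs of the lower bounds

### B.1 Hard instances

**Chains.** Fix an integer $N\ge1$. For each class we choose a convex function $F$ and a linear form $s$ on $\mathbb R^{2N}$, together with numbers $\eta=\eta(N)>0$, $\tau>0$ and $\mu\in\{0,1\}$. Write $\bar F(y)=F(y)+\frac\mu2\|y\|^2$. We need two properties.

(i) There is $y^\circ$ in the unit ball with $s(y^\circ)=8$, such that $\bar F(y)\ge\bar F(y^\circ)+8\eta$ whenever $\|y\|\le1$ and $s(y)\le2$.

(ii) If $1\le t\le N$ and $|y_k|\le\tau$ for all $k\ge t$, then $s(y)<1$. Moreover, near $y$ the function $F$ agrees with a fixed function $F_t$ of $y_1,\dots,y_t$.

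The function $F$ will be one of
$$\Gamma_a(y)=\frac12\sum_{k=1}^{2N}(y_{k-1}-y_k-3\tau)_+^2\quad(y_0=a),\qquad\Psi(y)=\max_{1\le k\le2N}(-y_k-3k\tau).$$
The function $\Gamma_a$ is 4-smooth. For $\Psi$, the oracle uses the smallest active index.

Let $F_t$ keep only the terms with $k\le t$. Under the hypothesis of (ii), the other terms are inactive near $y$. The form $s$ will involve only coordinates $k>N$ and will not depend on $\tau$. So (ii) holds for small $\tau$. By uniform convergence on the ball, it suffices to check (i) at $\tau=0$ with a constant larger than $8\eta$.

*Class $\mathcal F_{\rm sm}$.* Take
$$\mu=0,\quad a=(2N)^{-1/2},\quad F=\Gamma_a,\quad y^\circ=(a,\dots,a),\quad s(y)=\frac8{aN}\sum_{k>N}y_k,\quad\eta=\frac1{256N^2}.$$
If $s(y)\le2$, then some $y_k\le a/4$. Cauchy–Schwarz gives $F(y)\ge(3a/4)^2/(4N)=18\eta$, while $F(y^\circ)=0$. Also $\eta\|\nabla s\|^2\le\frac12$.

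*Class $\mathcal F_{\rm sc}$.* Take $\mu=1$, $a=1/(2N)$, $F=\Psi$ and $\eta=1/(256N)$, with the same formulas for $y^\circ$ and $s$. Then $\bar F(y^\circ)=-a/2$, while $s(y)\le2$ implies $\bar F(y)\ge-a/4$. The difference is $32\eta$. Also $\eta\|\nabla s\|\le1$.

*Class $\mathcal F_\kappa$.* Take $\mu=1$ and $F=\Gamma_1$. Let $y^\circ$ be the unconstrained minimizer of $\bar F$ at $\tau=0$. Since $\bar F(0)=\frac12$, we have $\|y^\circ\|\le1$. Taking positive parts does not increase $\bar F$, so $y^\circ\ge0$. Stationarity then gives $y^\circ_{k-1}-y^\circ_k\le2y^\circ_k$, and hence $y_k^\circ\ge3^{-k}$.

Put $s(y)=8y_{N+1}/y^\circ_{N+1}$ and $\eta=9^{-N-1}/64$. If $s(y)\le2$, strong convexity gives
$$\bar F(y)-\bar F(y^\circ)\ge\tfrac12\big(\tfrac34y^\circ_{N+1}\big)^2\ge18\eta .$$
Also $\eta\|\nabla s\|^2\le1$.

**Ramps.** For $\sigma\in\{\pm1\}^q$, define a $C^1$ function $\rho_\sigma$ as follows. It vanishes on $(-\infty,1]$, has slope 1 on $[2,\infty)$, and satisfies
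$$\rho_\sigma'\Big(1+\frac{c-1+v}q\Big)=\frac{c-1+v+\sigma_cv(1-v)}q,\qquad c=1,\dots,q,\quad v\in[0,1].$$
Then $\rho_\sigma$ is nonnegative, convex, 1-Lipschitz and 2-smooth. With $\Sigma=\sum_c\sigma_c$,
$$\rho_\sigma(z)=z-\frac32+\frac\Sigma{6q^2}\qquad(z\ge2). \tag{5}$$

**Blocks.** Let $u_1,\dots,u_{2N}$ be independent and uniform in $\{\pm D^{-1/2}\}^D$. For $x=(x^1,\dots,x^{2N})\in(\mathbb R^D)^{2N}$, put $(Ux)_k=\langle u_k,x^k\rangle$. The rows of $U$ are orthonormal. On the unit ball, define
$$B(x)=F(Ux)+\tfrac\mu2\|x\|^2+\eta\rho_\sigma(s(Ux)).$$
This function is $\mu$-strongly convex. It is 7-smooth for the two smooth classes, and its subgradients have norm at most 3 for $\mathcal F_{\rm sc}$. The value $B(0)$ does not depend on $(U,\sigma)$, and $B(0)-\min B\le3$. We call $s(Ux)$ the *depth* of $x$.

The minimum of $B$ equals the minimum of $\bar F+\eta\,\rho_\sigma\circ s$ over the unit ball of $\mathbb R^{2N}$. Using (i), the bound $\rho_\sigma(8)<7$, and (5), we obtain the following facts.

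- **(B1)** Every point of depth at most 2 has $B(x)\ge\min B+\eta$.
- **(B2)** The number $\min B-\eta\Sigma/(6q^2)$ does not depend on $(U,\sigma)$.
- **(B3)** The value at depth at most 1 does not depend on $\sigma$. The gradient depends on $\sigma$ only at depths in $(1,2)$, and then through at most one sign, determined by the depth.

**Arms.** Fix $A\ge1$. Put $\pi_j=2^{-j-1}$ and $\epsilon_j=2^{-j-2}$. Let $\lambda=1$ for $\mathcal F_{\rm sc}$ and $\lambda=1/7$ otherwise. Starting from $n_0=0$, define for $j=0,\dots,m$
$$N_j=1+\frac{8n_j}{\pi_j},\quad h_j=\lambda\epsilon_j^2\eta(N_j),\quad q_j=4\Big\lceil\frac{16A}{\pi_j^2h_j}\Big\rceil,\quad n_{j+1}=\Big\lceil\frac{800A\,q_j^{p-1}}{\pi_j^2h_j}\Big\rceil. \tag{6}$$
Note that $n_{j+1}\ge1/h_j\ge N_j>n_j$.

Let $\tau_j$ be the parameter of the chain with $N=N_j$, and choose $D_j\ge8N_j/(\pi_j\tau_j^2)$. Let $B_{ij}$ be blocks with parameters $N_j,q_j,D_j$, each with its own matrix and signs. Define
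$$f_i(z_0,\dots,z_m)=\lambda\sum_{j=0}^m\epsilon_j^2B_{ij}(z_j/\epsilon_j)\qquad\text{on}\qquad\{\|z_j\|\le\epsilon_j\ \text{for all }j\},$$
with starting point $0$. Since $\sum_j\epsilon_j^2\le1/12$, each $f_i$ belongs to the required class. Its minimum is the sum of the minima of its terms. Its initial value does not depend on the matrices or signs.

**Lemma 4.** Suppose that the matrix $U$ of $B_{ij}$ is independent of the rest of the instance. For any algorithm, with probability at least $1-\pi_j/8$, all points among the first $N_j$ played on arm $i$ have depth less than 1 in block $j$.

*Proof.* Condition on everything except $U$, including the algorithm's randomness. Consider an auxiliary run in which the $t$-th point played on arm $i$ is answered with $F_t$ in place of $F$ and without the ramp in block $j$. This applies to its gradient and to any later request for its value. On histories consistent with no instance, let the algorithm act in any fixed way.

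Let $x$ be the rescaled block-$j$ component of that point. It is a function of $u_1,\dots,u_{t-1}$, so $\sum_{k\ge t}\mathbb E(Ux)_k^2\le1/D_j$.

By Markov's inequality and a union bound, the hypothesis of (ii) holds for all $t\le N_j$, except with probability at most $N_j/(D_j\tau_j^2)\le\pi_j/8$. On that event, (ii) shows by induction that the real and auxiliary runs agree through these plays, and that the depths are less than 1. ∎

### B.2 The main estimate

**Lemma 5.** Suppose that an algorithm requests at most $mK$ values and has expected regret at most $AK$ on every instance above. Then $n<n_{m+1}$.

*Proof.* Suppose that $Kn_{m+1}\le T$. Under $\mathbb P_0$, draw all matrices and sign vectors independently, with each sign vector uniform subject to $\Sigma=0$. By (B2), all arms have the same minimum.

*Step 1: choosing a window and an arm.* Window $j$ consists of rounds $Kn_j+1,\dots,Kn_{j+1}$. Since $\sum_{j=0}^m(1-\pi_j)>m$, some window $j$ contains at most $(1-\pi_j)K$ value requests in expectation. Fix this $j$, and write $\pi,h,q$ for $\pi_j,h_j,q_j$. From now on, depths refer to block $j$.

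For an arm $i$, let $E_i$ be the event that:

1. no value of arm $i$ is requested during window $j$;
2. all points played on arm $i$ before window $j$ have depth less than 1;
3. by the end of window $j$, at most $q/4$ plays of arm $i$ have depth in $(1,2)$.

We bound the failure probabilities, averaged over $i$. Condition 1 fails with probability at most $1-\pi$.

The average number of plays before the window is $n_j\le\pi N_j/8$. By Markov's inequality and Lemma 4, condition 2 fails with probability at most $\pi/4$.

By (B1), each play counted in condition 3 costs at least $h$. So condition 3 fails with probability at most $4A/(hq)\le\pi/8$.

Hence some arm $i$ has $\mathbb P_0(E_i)\ge\pi/2$. Fix this arm. Let $E^+$ be the part of $E_i$ on which it is played in at least half of the first $Kn_{j+1}$ rounds, and let $E^-=E_i\setminus E^+$.

*Step 2: few signs are read.* Let $\sigma$ be the sign vector of $B_{ij}$. Fix all other data $\omega$, including the algorithm's randomness. Simulate the run to the end of window $j$, reading a sign of $\sigma$ only when an answer requires it. As soon as one of conditions 1–3 fails, abort without answering.

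By (B3) and conditions 1 and 2, no value request requires a sign. By (B3) and condition 3, gradients require at most $q/4$ signs. So, given $\omega$, membership in $E^+$ or $E^-$ is decided by adaptively reading at most $q/4$ signs.

Now suppose that $\sigma$ has sum $\pm2d$ with $d>0$, while all other sign vectors remain balanced. By (B2), $f_i^*$ differs from the other minima by $\pm hd/(3q^2)$. On $E^+$ with sum $2d$, arm $i$ is suboptimal and is played at least half of the time. On $E^-$ with sum $-2d$, the other arms are suboptimal and are played at least half of the time. In both cases
$$R_O(T)\ge\frac{hd}{6q^2}\,Kn_{j+1}. \tag{7}$$

*Step 3: deterministic algorithms.* Take an instance in the support of $\mathbb P_0$ on which $E^+$ or $E^-$ occurs. Among the unread signs, at least $q/4$ are positive and at least $q/4$ are negative. Flip $d=q/4$ of them so that the sum becomes $2d$ in the case $E^+$ and $-2d$ in the case $E^-$.

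The simulation is unchanged. So (7) and (6) give
$$R_O(T)\ge\frac{hKn_{j+1}}{24q}>AK,$$
a contradiction.

*Step 4: randomized algorithms.* Choose the sign for which $\mathbb P_0(E^\pm)\ge\pi/4$. Let $d=\lfloor\pi\sqrt q/8\rfloor$. Since $q\ge64/\pi^2$, we have $d\ge\pi\sqrt q/16$. Let $\mathbb P_1$ differ from $\mathbb P_0$ only in that $\sigma$ is uniform subject to $\Sigma=\pm2d$.

Under both laws, the signs read form a sample without replacement, whichever positions are chosen. Consider the next draw after $t<q/4$ draws. Under $\mathbb P_0$, the conditional probability $P$ of a plus lies in $[\frac13,\frac23]$. Under $\mathbb P_1$, it differs from $P$ by $d/(q-t)\le4d/(3q)$. The conditional Kullback–Leibler divergence of $\mathbb P_1$ from $\mathbb P_0$ is therefore at most
$$\frac{(4d/(3q))^2}{P(1-P)}\le\frac{8d^2}{q^2}.$$
By the chain rule, the divergence between the laws of $\omega$ and the signs read is at most $2d^2/q$. Pinsker's inequality gives
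$$\mathbb P_1(E^\pm)\ge\frac\pi4-\frac d{\sqrt q}\ge\frac\pi8 .$$
Regret is nonnegative, so (7) and (6) yield
$$\mathbb E_1R_O(T)\ge\frac{\pi^2h}{768\,q^{3/2}}\,Kn_{j+1}>AK .$$
Some instance in the support of $\mathbb P_1$ then has expected regret above $AK$, a contradiction. ∎

### B.3 Proofs of Theorems 1 and 2

Let $A_0K$ be the worst-case expected regret of the algorithm, which we may assume finite. We first show that $A_0\ge1/12$.

On $[0,1]$ with starting point $0$, give a uniformly random arm the function $x^2/2-x$, and give the other arms $x^2/2$. These functions lie in all three classes and have the same initial value. Until the special arm is played, the observations do not depend on which arm it is.

So, with probability at least $1/2$, the special arm is missed in the first $\lfloor K/2\rfloor\ge K/3$ rounds. Each of these rounds then costs at least $1/2$. This proves $A_0\ge1/12$, and we may apply Lemma 5 with $A=\max(1,A_0)\le12A_0$.

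*Proof of Theorem 1.* Here $\eta(N)=N^{-r}/256$. So (6) gives, for an absolute constant $C\ge1$,
$$1+n_{j+1}\le\big(C^{j+1}A(1+n_j)^r\big)^p .$$
Using $rp\ge2$, the identity $\sum_j(j+1)2^{-j}=4$, and (1), we obtain
$$\log n<\log(1+n_{m+1})\le p\sum_{j=0}^m(rp)^{m-j}\big(\log A+(j+1)\log C\big)\le\frac{\log(C^4A)}\gamma .$$
Thus $A_0\ge n^\gamma/(12C^4)$. ∎

*Proof of Theorem 2.* (a) For $m=0$, condition 2 in Step 1 is vacuous. So Lemma 4 is not needed, and we may take $D_0=1$. Since $N_0=1$, all instances used have dimension at most two, and we define $A_0$ over such instances. The number $h_0$ is an absolute constant, so $n<n_1\le CA^p$.

(b) We may assume $A\ge1$. Now $\eta(N)=9^{-N-1}/64$, so (6) gives
$$1+n_{j+1}\le\exp\big(H^{j+1}(1+n_j)\big)$$
for some $H\ge2$ that depends only on $A$. Put $v_j=H^{j+3}(1+n_j)$, so that $v_j\ge H^3\ge8$. Then
$$v_{j+1}\le H^{j+4}e^{v_j/H^2}\le v_j^{4/3}e^{v_j/4}\le e^{v_j}.$$
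Lemma 5 gives $n<v_{m+1}$, and therefore $\log^*n\le m+1+\log^*(H^3)$. ∎
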